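# The Limits of Marginals for Approximate Modularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximately modular function on $n$ elements is within a constant of a modular function. A natural way to look for that modular function is to compute the weight of each element from the element's own marginals. Chierichetti, Das, Dasgupta, and Kumar showed that averaging the marginals with Shapley weights has worst-case error $\Theta(\sqrt n)$.

We show that no other use of an element's marginals does much better. If each weight is an arbitrary function of the element's entire table of $2^{n-1}$ marginals, then the worst-case error is $\Omega(\sqrt{n/\log n})$, even with unbounded computation and shared randomness. If each weight depends only on the multiset of its marginals and the sizes of the sets that induce them, then the error is $\Omega(\sqrt n)$, and the Shapley average is optimal up to a constant factor.

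## I. Introduction

A set function $f$ on $[n]$ is approximately modular if, for all $X,Y\subseteq[n]$,

$$|f(X)+f(Y)-f(X\cup Y)-f(X\cap Y)|\le 1. \tag{1}$$

Chierichetti, Das, Dasgupta, and Kumar [3] studied how to reconstruct from such an $f$ a pointwise close modular function $g(X)=w_0+\sum_{i\in X}w_i$. They proved that error $O(\log n)$ is always possible, and a theorem of Kalton and Roberts [8] gives $O(1)$. Both arguments are global.

The reconstruction proposed in [3] is local. For a modular function, every marginal $f(X\cup\{i\})-f(X)$ with $i\notin X$ equals $w_i$. For an approximately modular function these marginals differ from each other by at most $1$, so one can try to obtain $w_i$ by aggregating them. Two aggregates are analyzed in [3]. The Shapley average [12] has worst-case error $\Theta(\sqrt n)$, and the median has error $\Omega(n)$. Is there a better aggregate, perhaps one that attains the existential bound?

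The query lower bound of [3] does not answer this question. An element has exponentially many marginals, and the marginals of all the elements together determine $f$ up to an additive constant. In fact, in the hard instances of [3], any nonzero marginal of an element reveals that element's hidden sign. A lower bound must conceal the weight of an element from an observer who reads all of its marginals, and it must do so for many elements at once.

*Our contributions:* Call a reconstruction rule *marginal* if each $w_i$ depends only on the function $X\mapsto f(X\cup\{i\})-f(X)$. The dependence may be nonlinear, discontinuous, and different for different elements. Our main result (Section IV) is that every marginal rule, deterministic or randomized, has worst-case error $\Omega(\sqrt{n/\log n})$. The $O(\sqrt n)$ bound of [3] can therefore be improved by at most a factor $O(\sqrt{\log n})$ within this class. We do not know whether that factor can be removed in general. We do remove it (Section III) for *aggregation* rules, which see only the multiset of pairs $(|X|,\,f(X\cup\{i\})-f(X))$. This class contains both rules of [3], and its optimal error is $\Theta(\sqrt n)$.

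The main proof builds $2^n$ approximately modular functions, one at each vertex of a randomly oriented hypercube. The two ends of an edge in direction $i$ have exactly the same marginals for $i$, but they call for opposite weights on $i$. We enforce these equalities with a linear operator that inserts into each function certain discrete derivatives of all the others. The difficulty is to keep the inserted terms bounded on all $2^n$ sets. We achieve this with two rounds of truncation, the second of which repairs the error made by the first.

We derive two consequences (Section IV-G). If each weight may use the marginals of $k$ elements fixed in advance, then constant error is possible exactly when $k=\Omega(n)$. In cooperative games, every payoff rule based on each player's own marginal contributions misses the core by $\Omega(\sqrt{n/\log n})$ on some nearly additive game whose core is nonempty.

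For comparison, Section V observes that a known hitting set gives a deterministic polynomial-time reconstruction with error $O(\sqrt{n/\log n})$. This matches the query lower bound of [3] and beats every aggregation rule.

*Related work:* The Kalton–Roberts constants have been improved by, among others, Feige, Feldman, and Talgam-Cohen [5] and Ho and Kania [6]. The former paper also obtains error $O(\sqrt n)$ from $O(n)$ deterministic queries. Neither paper concerns rules restricted to marginals.

Two classical results cover special rules. For rules that are *linear* in $f$, Rudin's averaging argument [11] reduces the problem to the projection onto Fourier levels $0$ and $1$. That projection has $\ell_\infty$ operator norm $\Theta(\sqrt n)$. In game theory, our restriction is Young's *marginality* axiom. Young [13] proved that marginality, symmetry, and exact efficiency force the Shapley value. We assume neither linearity nor efficiency, and we know of no earlier lower bound for all marginal rules.

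Some ingredients of the main proof are borrowed. Concealing a linear function by flattening it on typical inputs is the idea of the query lower bound in [3]. Averaging over a hypercube of instances is Assouad's method [2]. Alternating truncation with random-sign corrections is in the spirit of de Leeuw, Katznelson, and Kahane [4]. The hitting set in Section V is due to Hsieh, Kothari, Pesenti, and Trevisan [7], following a randomized version by Khot and Naor [9].

## II. Preliminaries

Write $|f-g|=\max_X|f(X)-g(X)|$, and say that $f$ and $g$ are $\eta$-close if $|f-g|\le\eta$. The *marginal function* of $i$ is
$$\partial_if(X)=f(X\cup\{i\})-f(X),\qquad X\subseteq[n]\setminus\{i\}.$$

**Definition 1** (Rules). *A* rule *assigns to every approximately modular $f$ on $[n]$ a modular function $g(X)=w_0+\sum_{i\in X}w_i$. Its* error *is $\sup_f|f-g|$. It is a* marginal rule *if, for each $i\in[n]$, the weight $w_i$ depends only on $\partial_if$. It is an* aggregation rule *if each $w_i$, $i\in[n]$, depends only on the multiset $\{(|X|,\partial_if(X)): X\subseteq[n]\setminus\{i\}\}$. In both cases $w_0$ may depend on all of $f$.*

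A *randomized* rule is a distribution over rules, and its error is $\sup_fE|f-g|$. Theorems 3 and 5 bound the average error over a fixed finite family of inputs, so it suffices to prove them for deterministic rules.

**Observation 2.** *(i) A function that is $\frac14$-close to a modular function is approximately modular. (ii) Modular functions $g,g'$ with weights $w,w'$ satisfy $|g-g'|\ge\frac12\sum_{i=1}^n|w_i-w'_i|$.*

*Proof:* Part (i) follows from (1) and the triangle inequality. For (ii), the values of $g-g'$ on $\{i:w_i>w'_i\}$ and on its complement differ by $\sum_i|w_i-w_i'|$. ∎

We use two published bounds.

- **Kalton–Roberts** [8], [5]. Every approximately modular function is $K$-close to a modular function, for an absolute constant $K$.
- **Bernstein's inequality.** If the $Z_j$ are independent with mean zero, $|Z_j|\le L$, and $\sum_jE[Z_j^2]\le V$, then
$$\Pr\Big[\Big|\sum_jZ_j\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2V+2Lt/3}\Big).$$

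*Notation:* The bracket $[\xi]$ is the indicator of the statement $\xi$. In Sections IV and V we identify $X$ with $x\in\{\pm1\}^n$, where $x_i=1$ iff $i\in X$. Let $x^U$ be $x$ with the coordinates in $U$ negated. Define the commuting operators
$$D_ih(x)=\frac{h(x)-h(x^{\{i\}})}2,\qquad D_T=\prod_{i\in T}D_i,\qquad H=\prod_{i=1}^n\Big(I-\frac{D_i}2\Big).$$
Note that $D_i^2=D_i$, and that $\partial_ih=\partial_ih'$ iff $D_ih=D_ih'$.

The operator $H$ is the noise operator with correlation $1/2$; see [10]. Each of its factors takes an average of values of $h$, so $H$ does not increase $\|\cdot\|_\infty$. Neither does $D_T$. Since $(I-D_i/2)D_i=D_i/2$, we have
$$\|D_THh\|_\infty\le2^{-|T|}\|h\|_\infty. \tag{2}$$
The operator $D_TH$ multiplies the Fourier coefficient $\hat h(S)$ by $[T\subseteq S]\,2^{-|S|}$. By Parseval's identity,
$$\sum_{T\subseteq[n]}E_x\big[(D_THh(x))^2\big]=\sum_S2^{-|S|}\hat h(S)^2\le E_x\big[h(x)^2\big]. \tag{3}$$

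## III. An $\Omega(\sqrt n)$ lower bound for aggregation rules

The Shapley average is an aggregation rule with error $O(\sqrt n)$ [3, Theorem 4]. In this section we match that bound, using only two functions.

**Theorem 3.** *Every aggregation rule, deterministic or randomized, has error $\Omega(\sqrt n)$.*

### A. Splitting each level in half

Assume $n\ge5$. Let $p=\lfloor(n-1)/4\rfloor$ and $q=n-1-p\ge3p$. Partition $[n]$ into a set $A$ of size $p+1$ and a set $B$ of size $q$.

A *type* is a pair $(a,Y)$ with $0\le a\le p$ and $Y\subseteq B$. Its *level* is $\ell=a+|Y|$ and its *mass* is $\binom pa$. For any $i\in A$, the mass counts the sets $X\not\ni i$ with $(|X\cap A|,X\cap B)=(a,Y)$. The total mass at level $\ell$ is therefore $N_\ell=\binom{n-1}\ell$.

Call a type *central* if $|a-p\ell/(n-1)|\le\sqrt p$, and *extreme* if $a\in\{0,p\}$. Extreme types have mass $1$.

**Lemma 4.** *For each $0\le\ell\le n-1$, every integer $0\le N\le\lceil N_\ell/2\rceil$ is the total mass of a set of central or extreme types at level $\ell$.*

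*Proof:* Sample a type at level $\ell$ in proportion to its mass. Then $a$ is hypergeometric, with mean $p\ell/(n-1)$ and variance at most $p/4$. By Chebyshev's inequality, the central types have total mass at least $3N_\ell/4$. This total is an integer, so it is at least $N$.

Next, the number of extreme types at level $\ell$ is at least the mass of any type at that level. Indeed, if $\ell\le(n-1)/2$, then $\ell\le q-p$. The number of types with first coordinate $0$ is then
$$\binom q\ell\ge\binom pa\binom{q-p}{\ell-a}\ge\binom pa\qquad\text{for all }a\le\min(p,\ell).$$
The other levels follow from the symmetry $(a,Y)\mapsto(p-a,B\setminus Y)$.

Now take central, non-extreme types one at a time, until they run out or the next one would push the total above $N$. In either case the deficit is at most the number of extreme types, which we use to fill it. ∎

### B. Proof of Theorem 3

By Lemma 4, there are sets $\mathcal C$ and $\mathcal C'$ of central or extreme types whose masses at each level $\ell$ are $\lfloor N_\ell/2\rfloor$ and $\lceil N_\ell/2\rceil$, respectively. Define
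$$h(X)=\sum_{0\le a<|X\cap A|}[(a,X\cap B)\in\mathcal C],\qquad h'(X)=\sum_{0\le a<|X\cap A|}[(a,X\cap B)\notin\mathcal C'].$$
For $i\in A$, both $\partial_ih$ and $\partial_ih'$ take values in $\{0,1\}$. Each equals $1$ on exactly $\lfloor N_\ell/2\rfloor$ sets of size $\ell$. So the multisets in Definition 1 coincide for every $i\in A$.

Fix $Y$. Since $p/(n-1)\le1/4$, the values of $a$ that make $(a,Y)$ central lie in an interval of length at most $\frac83\sqrt p$. Thus at most $R=3\sqrt p+3$ values of $a$ make it central or extreme. It follows that $h$ is $R$-close to $0$, and $h'$ is $R$-close to $X\mapsto|X\cap A|$. By Observation 2, both $f=h/(4R)$ and $f'=h'/(4R)$ are approximately modular.

The outputs $g,g'$ of an aggregation rule on $f,f'$ have the same weights on $A$, so $g(A)-g(\emptyset)=g'(A)-g'(\emptyset)$. Hence
$$2|f-g|+2|f'-g'|\ge\big(f'(A)-f'(\emptyset)\big)-\big(f(A)-f(\emptyset)\big)\ge\frac{p+1}{4R}-\frac12=\Omega(\sqrt n).\qquad∎$$

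## IV. An $\Omega(\sqrt{n/\log n})$ lower bound for all marginal rules

The two functions above are easy to tell apart once an element knows which set induces which marginal. In this section we conceal the weights even then.

**Theorem 5.** *For all sufficiently large $n$, every marginal rule, deterministic or randomized, has error at least $\frac1{250}\sqrt{n/\ln n}$.*

Throughout the section $n$ is sufficiently large, and
$$\delta=\frac1{\sqrt{32\,n\ln n}},\qquad r=\lceil5\log_2n\rceil.$$

### A. Outline of the method

We index our functions by the vertices $v\subseteq[n]$ of a hypercube, which is distinct from the cube of inputs $x$. Write $v\oplus T$ for symmetric difference, and $v\oplus i$ for $v\oplus\{i\}$. An *orientation* is a choice of signs $s_i(v)\in\{\pm1\}$ with $s_i(v\oplus i)=-s_i(v)$. It defines the modular functions
$$u_v(x)=\delta\sum_{i=1}^ns_i(v)\,x_i.$$

**Definition 6** (Consistency). *A family of functions $(F_v)_{v\subseteq[n]}$ is* consistent *if $D_iF_v=D_iF_{v\oplus i}$ for all $v$ and $i$.*

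We will find a consistent family that is uniformly close to $(u_v/2)$. Element $i$ then cannot distinguish $v$ from $v\oplus i$, although its weights in $u_v$ and $u_{v\oplus i}$ are opposite. Each element contributes $\Omega(\delta)$ to the error, for a total of $\Omega(\delta n)$.

The orientation matters. Suppose that we set $s_i(v)=1$ iff $i\in v$. In a consistent family, $\hat F_v(S)$ does not depend on whether $i\in v$, for $i\in S$. Therefore $E_v[F_v(s(v))]=E_vE_x[F_v(x)]$. Since $u_v(s(v))=\delta n$ and $E_x[u_v(x)]=0$, some $F_v$ must be at distance at least $\delta n/4$ from $u_v/2$. We avoid this obstacle by orienting the edges independently at random.

The construction has three steps.

1. We replace $u_v$ by a nearby function $c_v$ that vanishes on all but an $O(n^{-4})$ fraction of the inputs.
2. We make the family consistent by adding derivatives of the functions at other vertices. The derivatives of order at least two have a bounded sum. The first-order derivatives sum to a function $b_v$ that we cannot bound by a constant.
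3. We cancel $b_v$ by treating it as we treated $u_v$. It exceeds $1$ only when at least $1/\delta$ neighbors of $v$ are simultaneously atypical. This is so rare that no third round is needed.

### B. Consistent families

**Lemma 7.** *For any family $(h_v)$, the family $F_v=\sum_{T\subseteq[n]}D_Th_{v\oplus T}$ is consistent.*

*Proof:* Pair each $T\not\ni i$ with $T\cup\{i\}$. Since $D_i^2=D_i$,
$$D_iF_v=\sum_{T\not\ni i}D_{T\cup\{i\}}\big(h_{v\oplus T}+h_{v\oplus T\oplus i}\big).$$
The right side is unchanged when $v$ is replaced by $v\oplus i$. ∎

### C. The construction

Let $\gamma$ be the odd function given for $t\ge0$ by
$$\gamma(t)=\begin{cases}0&t\le1,\\(t-1)^2/2&1\le t\le2,\\t-3/2&t\ge2.\end{cases}$$
Both $\gamma$ and $\gamma'$ are $1$-Lipschitz. Also $|\gamma(t)|\le|t|$ and $|\gamma(t)-t|\le3/2$.

Choose the orientation uniformly at random, and define
$$c_v=\gamma(u_v),\qquad b_v=\sum_{i=1}^nD_ic_{v\oplus i},\qquad d_v=\gamma(b_v),$$
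$$F_v=\sum_{T\subseteq[n]}D_TH\big(c_{v\oplus T}-d_{v\oplus T}\big).$$
By Lemma 7, $(F_v)$ is consistent for every orientation. The terms of the $c$-sum with $|T|=1$ add up to $Hb_v$, and $Hu_v=u_v/2$. Therefore
$$F_v-\frac{u_v}2=H(c_v-u_v)+H(b_v-d_v)+\sum_{|T|\ge2}D_THc_{v\oplus T}-\sum_{|T|\ge1}D_THd_{v\oplus T}. \tag{4}$$
Each of the first two terms is at most $3/2$ in absolute value. Sections IV-D and IV-E bound the two sums.

Negating one coordinate of $x$ changes $u_v$ by $2\delta$. The Lipschitz properties of $\gamma$ and $\gamma'$ thus give, for $i\ne j$,
$$\|D_ic_v\|_\infty\le\delta,\qquad\|D_iD_jc_v\|_\infty\le\delta^2,\qquad\|c_v\|_\infty,\ \|b_v\|_\infty,\ \|d_v\|_\infty\le\delta n. \tag{5}$$

Each vector $s(v)$ is uniform in $\{\pm1\}^n$. Vertices of the same parity share no edge, so their vectors are mutually independent. Call $v$ *active at $x$* if $|u_v(x)|>1/2$. For fixed $v$ and $x$, Hoeffding's inequality gives
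$$\Pr[v\text{ is active at }x]\le2\exp\Big(-\frac1{8\delta^2n}\Big)=2n^{-4}. \tag{6}$$

**Lemma 8.** *Let $(h_v)$ be either $(c_v)$ or $(d_v)$. Fix $v$ and $x$, and let $Z_T=D_THh_{v\oplus T}(x)$. Then $E[Z_T]=0$ for $T\ne\emptyset$, and $\sum_TE[Z_T^2]\le E[h_v(x)^2]$.*

*Proof:* The distribution of the orientation is invariant under translations of the hypercube. Hence the distribution of the random function $h_v$ does not depend on $v$.

It is also invariant under reversing all edges in direction $i$. This reversal has the same effect on every $u_v$ as negating $x_i$. The same is then true for $c_v$, $b_v$, and $d_v$, because each $D_j$ commutes with negating $x_i$. So the distribution of the function $h_v$ is invariant under negating any coordinates of its argument.

Consequently $x\mapsto E[h_{v\oplus T}(x)]$ is constant, and $D_TH$ maps it to zero when $T\neq\emptyset$. Moreover, $E[Z_T^2]=E\,E_{x'}[(D_THh_v(x'))^2]$ for uniform $x'$. Summing over $T$ and using (3) gives the second claim. ∎

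### D. The first correction

**Lemma 9.** *With probability $1-o(1)$, every $v$ satisfies $\big\|\sum_{|T|\ge2}D_THc_{v\oplus T}\big\|_\infty\le1$.*

*Proof:* Fix $v$ and $x$, and let $Z_T=D_THc_{v\oplus T}(x)$ for $|T|\ge2$. By (5), $|Z_T|\le\delta^2$. Since $c_v(x)=0$ unless $v$ is active at $x$, Lemma 8 and (6) give
$$\sum_TE[Z_T^2]\le(\delta n)^2\cdot2n^{-4}\le\delta^2.$$
The variable $Z_T$ has mean zero and depends only on $s(v\oplus T)$. So the terms with $|T|$ even are independent, and so are those with $|T|$ odd. By Bernstein's inequality, each of these two sums exceeds $1/2$ in absolute value with probability at most
$$2\exp\Big(-\frac3{28\delta^2}\Big)\le2e^{-3n\ln n}.$$
A union bound over the $4^n$ pairs $(v,x)$ finishes the proof. ∎

### E. The second correction

Let $a_y(x)$ be the number of neighbors of the vertex $y$ that are active at $x$. Call $y$ *crowded at $x$* if $a_y(x)\ge1/\delta$. We first show that no input can crowd many nearby vertices.

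**Lemma 10.** *With probability $1-o(1)$, for all $v$ and $x$,*
$$\sum_{\substack{y\text{ crowded at }x\\|y\oplus v|\le r}}a_y(x)<n. \tag{7}$$

*Proof:* Suppose that (7) fails at $(v,x)$. Among the vertices in the sum, choose an inclusion-minimal set $W$ with $\sum_{y\in W}a_y(x)\ge n$. By minimality, $|W|\le k:=\lfloor\delta n\rfloor+1$.

Two vertices of the hypercube have at most two common neighbors. Hence at least $n-k^2$ distinct active vertices are adjacent to $W$. As $k^2=O(n/\log n)$, this number is at least $n/2$. Some $m=\lceil n/4\rceil$ of these vertices have the same parity.

We take a union bound over such configurations. There are $4^n$ choices of $(v,x)$. The ball of radius $r$ has at most $(n+1)^r$ vertices, so there are $e^{O(kr\log n)}=e^{o(n)}$ choices of $W$. Given $W$, there are at most $(kn)^m\le n^{2m}$ choices of the $m$ neighbors of equal parity. By independence and (6), they are all active with probability at most $(2n^{-4})^m$. The total is at most
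$$4^n\,e^{o(n)}\,(2n^{-2})^m=o(1).\qquad∎$$

We bound the terms with $|T|\le r$ in absolute value. For the remaining terms we use cancellation.

**Lemma 11.** *If (7) holds for all $v$ and $x$, then every $v$ satisfies $\big\|\sum_{1\le|T|\le r}D_THd_{v\oplus T}\big\|_\infty\le\frac12$.*

*Proof:* Fix $x$, and let $x'$ be within Hamming distance $r$ of $x$. Suppose that a vertex $z$ is not active at $x$. Then $|u_z|\le\frac12+2\delta(r+2)\le1$ at all points within distance $r+2$ of $x$, so $c_z$ vanishes at those points. It follows that only the neighbors of $y$ that are active at $x$ contribute to $b_y(x')$ or to
$$D_jb_y(x')=D_jc_{y\oplus j}(x')+\sum_{i\ne j}D_jD_ic_{y\oplus i}(x').$$
By (5),
$$|b_y(x')|\le\delta\,a_y(x),\qquad|D_jb_y(x')|\le\delta+\delta^2a_y(x). \tag{8}$$

Let $1\le|T|\le r$ and $y=v\oplus T$. If $y$ is not crowded at $x$, then (8) shows that $d_y(x')=0$ for all such $x'$. Thus $D_Td_y(x)=0$.

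If $y$ is crowded at $x$, pick $j\in T$. The number $D_Td_y(x)$ is a signed average of the values $D_jd_y(x^U)$ for $U\subseteq T\setminus\{j\}$. Since $\gamma$ is $1$-Lipschitz, $|D_jd_y|\le|D_jb_y|$ pointwise. So (8) and $a_y(x)\ge1/\delta$ give $|D_Td_y(x)|\le2\delta^2a_y(x)$.

Summing over $T$ and using (7), we get
$$\sum_{1\le|T|\le r}|D_Td_{v\oplus T}(x)|\le2\delta^2n\le\frac12\qquad\text{for every }x.$$
The claim follows because $H$ commutes with $D_T$ and does not increase $\|\cdot\|_\infty$. ∎

**Lemma 12.** *With probability $1-o(1)$, every $v$ satisfies $\big\|\sum_{|T|>r}D_THd_{v\oplus T}\big\|_\infty\le\frac12$.*

*Proof:* Fix $v$ and $x$, and let $Z_T=D_THd_{v\oplus T}(x)$ for $|T|>r$. By (2) and (5),
$$|Z_T|\le2^{-r}\delta n\le n^{-9/2}.$$
By (8) with $x'=x$, we have $d_v(x)=0$ unless $v$ is crowded at $x$. The neighbors of $v$ all have the same parity. By (6), $v$ is therefore crowded with probability at most $(n\cdot2n^{-4})^{\lceil1/\delta\rceil}\le2^{-\sqrt n}$. Lemma 8 now shows that the $Z_T$ have mean zero and
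$$\sum_TE[Z_T^2]\le(\delta n)^2\,2^{-\sqrt n}\le n^{-8}.$$

The function $d_y$ depends only on the edges that have an endpoint adjacent to $y$. These edge sets are disjoint for vertices at distance at least $4$. Each vertex has fewer than $n^3$ others within distance $3$. A greedy coloring thus splits the $Z_T$ into at most $n^3$ classes of mutually independent variables.

By Bernstein's inequality with $t=1/(2n^3)$, the sum over one class exceeds $t$ in absolute value with probability at most
$$2\exp\Big(-\frac{n^{-6}/4}{2n^{-8}+n^{-15/2}/3}\Big)=e^{-\Omega(n^{3/2})}.$$
A union bound over the classes and the $4^n$ pairs $(v,x)$ finishes the proof. ∎

### F. Proof of Theorem 5

Fix an orientation for which the conclusions of Lemmas 9–12 hold. By (4),
$$\|F_v-u_v/2\|_\infty\le\tfrac32+\tfrac32+1+\tfrac12+\tfrac12=5\qquad\text{for all }v.$$
Let $f_v=F_v/20$. It is $\frac14$-close to the modular function $u_v/40$, so it is approximately modular. Viewed as a set function, $u_v/40$ gives element $i$ the weight $\delta s_i(v)/20$.

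Let $g_v$ be the output of a marginal rule on $f_v$, with weights $w_i(v)$. By consistency, $w_i(v)=w_i(v\oplus i)$. On the other hand $s_i(v)=-s_i(v\oplus i)$, so
$$\Big|w_i(v)-\frac{\delta s_i(v)}{20}\Big|+\Big|w_i(v\oplus i)-\frac{\delta s_i(v\oplus i)}{20}\Big|\ge\frac\delta{10}.$$
Averaging over a uniform $v$ and summing over $i$ gives
$$E_v\Big[\sum_{i=1}^n\Big|w_i(v)-\frac{\delta s_i(v)}{20}\Big|\Big]\ge\frac{\delta n}{20}. \tag{9}$$
By Observation 2 and $40\sqrt{32}<227$,
$$E_v|f_v-g_v|\ge\frac{\delta n}{40}-\frac14\ge\frac1{250}\sqrt{\frac n{\ln n}}.\qquad∎$$

Adding $|X|$ to every $f_v$ makes it increasing and preserves the argument. Theorem 5 therefore also holds when the inputs are promised to be monotone.

### G. Two consequences

We first allow elements to pool their marginals. Call a rule *$k$-marginal* if there are fixed sets $N(i)\ni i$ of size at most $k$ such that $w_i$ depends only on $(\partial_jf)_{j\in N(i)}$.

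**Corollary 13.** *Let $1\le k\le n$ and $m=n/k$. If $m$ exceeds a suitable absolute constant, then every $k$-marginal rule has error $\Omega(\sqrt{m/\log m})$. For every $k$, some $k$-marginal rule has error $O(m)$. Hence error $O(1)$ is achievable if and only if $k=\Omega(n)$.*

*Proof:* Join each $i$ to the other members of $N(i)$. This graph has average degree at most $2k-2$, so by Turán's theorem it has an independent set $J$ with $|J|\ge m/2$. Run the rule on functions that depend only on $X\cap J$. All marginals of elements outside $J$ vanish, so the rule induces a marginal rule on the ground set $J$, with no larger error. Theorem 5 applies.

For the upper bound, split $[n]$ into $\lceil m\rceil$ blocks of size at most $k$. The marginals of a block $B$ determine $f(X)-f(\emptyset)$ for $X\subseteq B$. By the Kalton–Roberts theorem, they determine weights on $B$ whose sums approximate this function to within $2K$. By (1), $f(X)-f(\emptyset)$ is within $\lceil m\rceil$ of $\sum_B\big(f(X\cap B)-f(\emptyset)\big)$. Taking $w_0=f(\emptyset)$ gives error at most $(2K+1)\lceil m\rceil$. ∎

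A *game* is a set function with $f(\emptyset)=0$, and it is *additive* if it is modular. For a payoff vector $w$, let $w(X)=\sum_{i\in X}w_i$. The *core* consists of the $w$ with $w([n])=f([n])$ and $w(X)\ge f(X)$ for all $X$.

**Corollary 14.** *Let $n$ be sufficiently large, and consider any map from $n$-player games to payoff vectors in which $w_i$ depends only on $\partial_if$. There is a game $f$ with nonempty core, $\frac32$-close to an additive game, for which*
$$\max\Big(w([n])-f([n]),\ \max_X\big(f(X)-w(X)\big)\Big)=\Omega\big(\sqrt{n/\log n}\big).$$

*Proof:* Consider the games $f'_v(X)=f_v(X)-f_v(\emptyset)-[\emptyset\ne X\ne[n]]$. They form a consistent family. Let $\ell_v$ be the additive game with weights $\delta s_i(v)/20$. Then $f'_v-\ell_v$ lies in $[-\frac32,-\frac12]$ on nonempty proper subsets, and in $[-\frac12,\frac12]$ on $[n]$. Adding equal shares of $f'_v([n])-\ell_v([n])$ to the weights of $\ell_v$ therefore gives a point in the core.

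As in (9), there is a $v$ for which $z=w-\ell_v$ satisfies $\|z\|_1\ge\delta n/20$. Let $M$ be the maximum in the statement for $f=f'_v$. Then
$$\|z\|_1=z([n])-2\min_Xz(X)\le\Big(M+\frac12\Big)+2\Big(M+\frac32\Big),$$
so $M=\Omega(\delta n)$. ∎

## V. A query algorithm that beats aggregation

With polynomially many queries, error $o(\sqrt{n/\log n})$ is impossible [3, Corollary 23]. We close by noting that this bound is attained, so Theorem 3 separates aggregation rules from polynomial-time algorithms. The statement is a direct consequence of a hitting set as in [7], and we include the short proof for completeness.

**Theorem 15.** *For each integer $1\le t\le n$, there is a deterministic algorithm that makes $O(2^tn^2)$ non-adaptive queries to an approximately modular $f$, solves one linear program of size $\mathrm{poly}(n,2^t)$, and returns a modular function that is $O(\sqrt{n/t})$-close to $f$. Taking $t=\lceil\log_2n\rceil$ gives error $O(\sqrt{n/\log n})$ in polynomial time.*

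*Proof:* Let $m=\lceil n/t\rceil$, and index the elements by distinct pairs $(a,j)\in[m]\times[t]$. Take an explicit $4$-wise independent sample space of $O(m^2)$ vectors $\sigma\in\{\pm1\}^m$ [1]. Let $Q$ consist of the points $x_{a,j}=\sigma_ay_j$, over all such $\sigma$ and all $y\in\{\pm1\}^t$.

Let $\alpha\in\mathbb R^n$, padded with zeros at unused pairs. The sum $Z_j=\sum_a\sigma_a\alpha_{a,j}$ satisfies $E[Z_j^4]\le3E[Z_j^2]^2$. By Hölder's inequality, $E|Z_j|\ge(E[Z_j^2]/3)^{1/2}$. Thus
$$\max_{x\in Q}\langle\alpha,x\rangle\ge\sum_jE|Z_j|\ge\frac1{\sqrt3}\sum_j\Big(\sum_a\alpha_{a,j}^2\Big)^{1/2}\ge\frac{\|\alpha\|_1}{\sqrt{3m}}. \tag{10}$$

The algorithm queries $f$ on $Q$ and returns a modular $g$ that minimizes $\max_Q|f-g|$. Let $g^*$ be a modular function that is $K$-close to $f$, and write $g-g^*=\alpha_0+\langle\alpha,x\rangle$. This difference is at most $2K$ in absolute value on $Q$. Since $Q=-Q$, both $|\alpha_0|$ and $\max_Q\langle\alpha,x\rangle$ are at most $2K$. By (10),
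$$|f-g|\le3K+2K\sqrt{3m}=O\big(\sqrt{n/t}\big).\qquad∎$$

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7(4):567–583, 1986.

[2] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I*, 296:1021–1024, 1983.

[3] F. Chierichetti, A. Das, A. Dasgupta, and R. Kumar. Approximate modularity. In *FOCS*, 2015.

[4] K. de Leeuw, Y. Katznelson, and J.-P. Kahane. Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris Sér. A-B*, 285:A1001–A1003, 1977.

[5] U. Feige, M. Feldman, and I. Talgam-Cohen. Approximate modularity revisited. *SIAM J. Comput.*, 49(1):67–97, 2020.

[6] B. S. Ho and T. Kania. A new bound for the Kalton–Roberts constant. arXiv:2606.06807, 2026.

[7] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan. New SDP roundings and certifiable approximation for cubic optimization. arXiv:2310.00393, 2023.

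[8] N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc.*, 278(2):803–816, 1983.

[9] S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*, 38(4):1448–1463, 2008.

[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[11] W. Rudin. Projections on invariant subspaces. *Proc. Amer. Math. Soc.*, 13:429–432, 1962.

[12] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

[13] H. P. Young. Monotonic solutions of cooperative games. *Int. J. Game Theory*, 14(2):65–72, 1985.
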